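# Uncomputable Limiting Profits in Competitive Facility Location on Periodic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider Beresnev's competitive facility location problem on networks obtained by repeating a fixed pair of blocks $N$ times. The follower maximizes profit and resolves ties against the leader. Let the network be a path with pendant paths, with integer edge lengths and with site-dependent incomes and costs in $\mathbb Z[\sqrt2]$. We prove that the possible limits of the leader's profit, as a share of the market, are exactly the limit computable numbers in $[0,1]$. For every rational $\theta\in(0,1)$, no algorithm distinguishes the networks where the optimal profit is zero for all $N$ from those where the share tends to $\theta$. Hence no method of computing upper bounds for the limiting share has a nontrivial accuracy guarantee. For integer data the distinction is PSPACE-hard, and it is undecidable if the data may be affine functions of $N$. In contrast, convergent two-sided bounds exist on paths, for an income-maximizing follower, and for all but countably many rescalings of the follower's costs.

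**Key words:** *competitive facility location, two-level programming, upper bound, periodic network, counter machine, undecidability*

## INTRODUCTION

In the competitive facility location problem, a leader opens facilities, a follower then opens facilities at some of the remaining sites, and each client goes to the open facility he likes best. Both firms pay fixed costs. The leader seeks the greatest profit that survives the follower's response.

Beresnev [2] formulated two versions of this problem. In the first, the follower maximizes profit. In the second, the follower maximizes income, provided that each of its facilities covers its cost. He solved both versions on paths by dynamic programming, constructed a general upper bound, and measured its accuracy on long paths. Further bounds were developed in [3, 4, 9]. Mel'nikov [11] determined the computational complexity of two special cases. For the related problem with prescribed numbers of facilities, Spoerhase and Wirth [15] showed that the discrete version is polynomial on paths and NP-hard on spiders. Such hardness results leave open what can be achieved on a large network of very regular structure.

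We study the simplest networks of this kind: a road along which the same pattern of side roads, incomes, and costs is repeated. We ask what share of the market the leader can turn into profit as the road grows, and whether upper bounds converging to this share can be computed. There is no restriction on running time. For a one-level location problem it suffices to cut the road into long pieces, since a cut changes the optimum by a bounded amount. We show that this argument also works for the second version, and for the first version on paths.

For the first version on trees, no method works. Take trees of maximum degree 3 with incomes and costs of the form $a+b\sqrt2$, where $a$ and $b$ are integers. Then the limiting share can be any number in $[0,1]$ that is the limit of a computable sequence of rationals, for example Chaitin's constant [5]. Moreover, every algorithm producing valid upper bounds for the limiting share stays at or above $0.99$ on some such network where the optimal profit is zero at every length. For fixed integer data we prove PSPACE-hardness only. These results use the pessimistic notion of optimality from [2]. Every vertex is available to both firms at a finite cost, costs depend on the site, and some incomes and costs are zero.

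Several ideas come from other fields. Miller [12] used irrational constants to simulate counter machines by timed automata. Undecidability for min-plus automata is due to Krob [10], and the device of letting a minimizing run expose an error in a claimed computation appears in [1, 6]. The associated growth rate for integer weights is uncomputable, but it can be approximated [6]. Hochman and Meyerovitch [8] characterized the entropies of multidimensional shifts of finite type by a computability condition, and Orlin [14] proved PSPACE-completeness for periodic one-level problems. The main work here is to make a computation determine the outcome of a location game on a tree, although the leader may occupy any vertex and so cut the network at bounded cost.

Section 1 states the problem. Section 2 introduces an auxiliary problem on words and encodes counter machines in it. Section 3 realizes the auxiliary problem exactly on a periodic tree. Section 4 draws the consequences for upper bounds, and Section 5 treats the cases in which convergent bounds exist.

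## 1. FORMULATION OF THE PROBLEM ON PERIODIC NETWORKS

A *network* is a connected graph with numbered vertices and positive edge lengths. Each vertex $j$ is a client with income $b_j\ge0$. It is also a site, with fixed costs $f_j\ge0$ for the leader and $g_j\ge0$ for the follower. We write $b(X)$, $f(X)$, and $g(X)$ for sums over a set $X$.

The leader opens a nonempty set $X$, and the follower opens a set $Z$ disjoint from $X$. Each client chooses the nearest open facility, preferring the smaller number in case of a tie. Let $r(X,Z)$ be the total income of the clients who choose a facility in $X$. Maximizing the follower's profit amounts to minimizing
$$h(X,Z)=g(Z)+r(X,Z).$$
We call the minimizers *optimal responses*. As in [2], the leader maximizes
$$L(X)=\min\{r(X,Z)\mid Z\text{ is an optimal response to }X\}-f(X).$$
In the *income version*, which we need only in Section 5, the follower instead minimizes $r(X,Z)$ over the sets $Z$ in which every facility $i$ earns at least $g_i$.

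A *chain* is a pair of networks $P,Q$, each with a left and a right marked vertex, such that $B=b(P)+b(Q)>0$. The network $T_N$ consists of copies
$$P_1,Q_1,P_2,\dots,Q_{N-1},P_N.$$
The right marked vertex of each copy is joined to the left marked vertex of the next by an edge of length 1. Vertices are numbered copy by copy, in the same order in all copies of a block. Let $V(N)$ be the maximum of $L$ on $T_N$. The leader's *share* is
$$\rho(N)=V(N)/b(T_N),\qquad N\ge2 .$$

A chain is *effective* if its edge lengths are integers and its incomes and costs belong to $\mathbb Z[\sqrt2]$. Such a chain is a finite object, and each individual value $V(N)$ can be found by enumeration. A *comb chain* is a chain for which every $T_N$ is a tree of maximum degree 3 consisting of a path, the *spine*, and pendant paths, the *teeth*.

Below, $x^+=\max\{x,0\}$, $\{x\}$ is the fractional part of $x$, and $\|x\|$ is the distance from $x$ to the nearest integer.

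## 2. AN AUXILIARY PROBLEM ON WORDS

A *table* consists of letters $a=1,\dots,A$, an even integer $K\ge2$, prizes $\gamma_a\in\{0,1\}$, and real numbers $u_a(p)$, $p=0,\dots,K$, such that
$$u_a(0)+u_a(1)+u_a(2)\le0\quad\text{for every }a. \tag{1}$$
For a word $a_1\dots a_N$ and a sequence of *levels* $p\in\{0,\dots,K\}^N$, put
$$\Delta(p)=1+\sum_{t=1}^N u_{a_t}(p_t)+4\sum_{t=1}^{N-1}(p_{t+1}-p_t)^+ . \tag{2}$$
The word is *safe* if $\Delta(p)>0$ for all $p$. Let $W(N)$ be the greatest total prize of a safe word of length $N$, or 0 if there is none. By (1), on any stretch of a word some constant level makes the sum of the terms $u_{a_t}$ nonpositive.

By a *machine* we mean a deterministic device with finitely many states and counters $c_1,\dots,c_m$, initially zero. In one step it reads its state $q$ and the set $I=\{i\mid c_i=0\}$. It then changes its state, adds some $\delta_i\in\{-1,0,1\}$ to each $c_i$ (with $\delta_i\ge0$ for $i\in I$), and prints a bit. It runs forever. Let $S(\tau)$ be the number of ones printed in the first $\tau$ steps. Let $C(\tau)$ be the maximum of 1 and all counter values during these steps.

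Fix a machine and a number $\alpha\in(0,1/2)$. We construct a table whose letters are arcs of a directed multigraph without loops. There are two *preparatory* nodes and the *working* nodes $(q,I,\beta)$, where $q$ is a state, $I\subseteq\{1,\dots,m\}$, and $\beta\in\{0,1\}$. Letters add constants to registers $e,\xi_1,\dots,\xi_m$, initially zero. The letters are as follows.

1. The *start* letter has no tail. Its head is the first preparatory node.
2. For all $\delta,\nu\in\{-1,0,1\}$, a letter leads from each preparatory node to the other and adds $\delta\alpha+\nu$ to $e$.
3. A letter leads from each preparatory node to $(q_0,\{1,\dots,m\},0)$, where $q_0$ is the initial state.
4. Suppose that on reading $(q,I)$ the machine passes to $q'$ and adds $\delta_i$ to $c_i$. For each $\beta$, each set $I'$ containing no $i$ with $\delta_i=1$, and each $\nu\in\{-1,0,1\}^m$, a letter leads from $(q,I,\beta)$ to $(q',I',1-\beta)$ and adds $2\delta_i\alpha+\nu_i$ to every $\xi_i$. Its prize is the printed bit.
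5. Each working node is the tail of a *stop* letter, which has no head.

All other prizes are zero.

We use some further registers. Let $\iota$ count the start letters. For a node $v$, let $n_v$ be the number of letters read with head $v$ minus the number with tail $v$. Put $\sigma=\sum_v n_v$. Let $\zeta_i$ and $\zeta_i'$ be the sums of $n_v$ over the working nodes with $i\in I$ and with $i\notin I$, respectively. List as $y_1,\dots,y_k$ all the linear forms
$$2n_v,\qquad \pm\xi_i+2(\iota-\zeta_i),\qquad \xi_i-2e+2(\iota-\zeta_i'),\qquad \iota-\xi_i-2e+2(\iota-\zeta_i').$$
Put $K=2k+2$ and
$$U_{2j}=e-\iota+(4j-2)\sigma\ \ (0\le j\le k+1),\qquad U_1=-2e,\qquad U_{2j+1}=U_{2j}+y_j\ \ (1\le j\le k).$$
Define $u_a(p)$ as the amount that letter $a$ adds to $U_p$. Condition (1) holds because $U_0+U_1+U_2=-2\iota$. An argument $t$ will denote the value after $t$ letters.

**Lemma 1.** *For this table, $W(N)\le S(N)$. If integers $\tau\ge0$ and $n$ satisfy*
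$$|n|\le N-\tau-3,\qquad 0<2\{n\alpha\}\le\|2l\alpha\|\quad(l=1,\dots,C(\tau)),$$
*then $W(N)\ge S(\tau)$.*

*Proof.* Take a safe word. The constant levels 0, 1, and 2 show that at the end of the word
$$e<1/2,\qquad \iota+2|\sigma|<1+e .$$
Hence $\sigma(N)=0$ and $\iota(N)\le1$, and $\varepsilon=1+e(N)-\iota(N)$ lies in $(0,3/2)$. Using level $2j+1$ on the first $t$ letters and level $2j$ on the rest, we obtain
$$y_j(t)>-\varepsilon\qquad(1\le j\le k,\ 1\le t\le N). \tag{3}$$

In particular, the integers $n_v$ are never negative. Since there are no loops and at most one start letter occurs, the word is a walk that begins with the start letter and ends with a stop letter. Thus $\iota(N)=1$, and $e=\varepsilon$ whenever the walk is at a working node. At a working node $(q,I,\beta)$, inequality (3) gives
$$|\xi_i|<\varepsilon\quad(i\in I),\qquad \varepsilon<\xi_i<1-\varepsilon\quad(i\notin I). \tag{4}$$

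We claim that the successive working nodes record the true states and zero sets of the machine. This holds at the first of them. Suppose it holds at all earlier ones. Then the current state is correct, and $\xi_i\equiv2\alpha c_i\pmod 1$ for the true counter values. If $c_i=0$, then (4) forces $i\in I$. If $c_i>0$, this value was reached by an increment at the present or an earlier step. After that increment, $i$ was outside the recorded set by construction, so $\|2\alpha c_i\|>\varepsilon$. Now (4) forces $i\notin I$. The claim follows, and so the prize is at most $S(N)$.

For the second assertion put $\varepsilon=\{n\alpha\}\le1/4$. After the start letter, use $N-\tau-3$ letters of type 2 to bring $e$ to $\varepsilon$, keeping it in $[0,1)$. Then use a letter of type 3, follow the true computation for $\tau$ steps with $\xi_i=\{2\alpha c_i\}$, and stop. All $y_j$ stay in $[0,3]$.

For $1\le t<N$ we have $\sigma=\iota=1$. Each difference $U_{p+1}(t)-U_p(t)$ is therefore one of $3-3e$, $1+3e$, $y_j$, and $4-y_j$, and lies in $[0,4]$. Summation by parts gives
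$$\Delta(p)=1+U_{p_N}(N)+\sum_{t<N}\Big(U_{p_t}(t)-U_{p_{t+1}}(t)+4(p_{t+1}-p_t)^+\Big).$$
Every term of the sum is nonnegative. Also, $1+U_{p_N}(N)$ equals $\varepsilon$, $1-2\varepsilon$, or $\varepsilon+y_j(N)$, and is positive. So the word is safe. Lemma 1 is proved. □

We apply the lemma to two choices of $\alpha$.

First let $\alpha=\sqrt2-1$ and $C=C(N)$. If $l\ge1$ and $l'$ is the integer nearest to $l\sqrt2$, then
$$\|l\alpha\|=\frac{|2l^2-l'^2|}{l\sqrt2+l'}\ge\frac1{4l}.$$
Take the least $j$ with $\alpha^j\le1/(16C)$. Then $\alpha^j=\{n\alpha\}$ for an integer $n$ with
$$|n|=\frac{(1+\sqrt2)^j-(1-\sqrt2)^j}{2\sqrt2}\le\alpha^{-j}<\frac{16C}{\alpha}<39C .$$
Lemma 1 with $\tau=N-39C-3$ yields
$$S(N)-39C(N)-3\le W(N)\le S(N). \tag{5}$$
(The lower bound is trivial if $\tau<0$.)

Second, let $\alpha=1/(2C+2)$ for an integer $C\ge C(N)$. Taking $n=1$ and $\tau=N-4$, we obtain in the same way
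$$S(N)-4\le W(N)\le S(N). \tag{6}$$

## 3. REALIZATION OF THE AUXILIARY PROBLEM ON A TREE

Fix any table and a rational $\theta\in(0,1)$. In the network below, the follower can hold the spine in two ways. One leaves some large markets to the leader, and the other does not. The leader's solution spells a word, and the difference between the follower's costs in the two cases is (2).

Choose an integer $E\ge1+2\max|u_a(p)|$. Put $\pi_a(-1)=0$ and
$$\pi_a(d)=E+Ed+u_a(d)\qquad(0\le d\le K),$$
so that $\pi_a$ is increasing. Choose an integer
$$\mu\ge(E+20)K+2+\sum_a\pi_a(K),$$
and put
$$w=5\mu,\quad G=2w+1,\quad D=100K,\quad H=10AD,\quad \ell_d=D-16K+16(d+1).$$
A large integer $R$ is chosen below. Let $\chi_s=1$ for odd $s$ and $\chi_s=0$ for even $s$.

Place the spine on the real line. It contains the *hubs* $o_s=2Ds$ for $1\le s\le2N$ and the *gates* $z_s=2Ds+D$ for $1\le s<2N$. *Link* $s$ is the part of the tree between hubs $s$ and $s+1$. The remaining vertices are as follows, and all unspecified incomes are zero.

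1. *Guards.* On both sides of each hub there is a spine vertex of income $w$ at distance 1 and one of income $2G$ at distance 2. The latter is omitted to the left of $o_1$ and to the right of $o_{2N}$. The spine thus terminates in two *end guards* of income $w$.
2. *Hub teeth.* A tooth at $o_s$ carries *level sites* $v_{s,d}$, $0\le d\le K$, at distances $16(d+1)$ from $o_s$. It ends in the *anchor* $x_s$ at distance $D-1$.
3. *Coupling teeth.* For $i=0,\dots,K-1$, link $s$ has a tooth rooted at the spine vertex $z_s+8(K-1-2i)$. It carries a client of income 4 at distance $H$ from the root, and a *tip* at a further distance $H+D+8K+9$.
4. *Market teeth.* A tooth at $z_s$ carries a *bait* of income 1, a *market* of income $R$, and a *shop*, at distances $H$, $2H-1$, and $2H+1$ from $z_s$.
5. *Choice teeth.* For odd $s$, a tooth is rooted at the spine vertex $z_s-16K$. For each letter $a$ it carries a *selector* at distance $2H+4aD$ from the root. It also carries clients $(a,i)$, $0\le i\le K$, of income $\pi_a(i)-\pi_a(i-1)$, at distances $H+2aD-(\ell_i-8)/2$.

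Since $K$ is even, all roots are distinct. Let $P_t$ be the part of the spine from $o_{2t-1}-1$ to $o_{2t}+1$ with its teeth. Let $Q_t$ be the part from $o_{2t}+2$ to $o_{2t+1}-2$ with its teeth. This defines a comb chain with integer lengths.

The number $B-2R$ does not depend on $R$, so we can choose $R$ with
$$2R-12G-\theta B\ge\mu .$$
In particular, $R\ge2w$. Put $\Gamma=B+1$ and assign the following costs.

| Vertex | Leader's cost | Follower's cost |
|---|---|---|
| anchor | $6G$ | $0$ |
| shop | $0$ | $0$ |
| tip | $0$ | $\Gamma$ |
| selector of $a$ | $2R-12G-\theta B\gamma_a+\sum_{a'>a}\pi_{a'}(K)$ | $\Gamma$ |
| level site $v_{s,d}$ | $\Gamma$ | $G-4d-\chi_sEd$ |
| gate $z_s$ | $\Gamma$ | $G+1+\chi_s(E-4K)$ |
| coupling client | $\Gamma$ | $4$ |
| market | $\Gamma$ | $R+1$ |
| any other | $\Gamma$ | $\Gamma$ |

Fix $X$. Call a response *complete* if it contains all anchors and shops that are not in $X$. These cost the follower nothing, so completing an optimal response keeps it optimal.

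The *zone* of hub $s$ consists of its level sites and the spine vertices at distance less than $D$ from $o_s$. All of them lie within $D-8$ of $o_s$. Under a complete response the following hold.

- **(F1)** A guard of hub $s$ is served from the zone of $s$, by $x_s$, or by the adjacent gate on its own side.
- **(F2)** A coupling or choice client of link $s$ is served from its own tooth, by $z_s$, or from the zone or anchor of hub $s$ or $s+1$.
- **(F3)** The bait of link $s$ is served from its own tooth or by $z_s$. A market is served at its own vertex or by its shop.

Indeed, every other vertex is strictly farther from the client than $x_s$ in (F1), than one of $x_s,x_{s+1}$ in (F2), and than the shop in (F3). It follows that no facility earns more than $B$. Hence an optimal response contains no facility of follower's cost $\Gamma$, and we consider only responses without such facilities.

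**Lemma 2.** *If some optimal response to $X$ contains no gate, then $L(X)\le0$.*

*Proof.* Complete this response. Add each coupling client that lies outside $X$ and is served by the leader; this costs 4 and gains 4. On each market tooth that meets $X$ only in the shop, add the market if it is absent. By (F3), this costs $R+1$ and gains $R+1$. The response remains optimal.

Now tips earn nothing. An anchor earns at most $2w+4G+2\mu\le6G$. A selector earns at most $\mu$, which does not exceed its cost. A facility of cost $\Gamma$ makes a loss. A shop of the leader earns nothing unless the leader has another facility on the same tooth, and then the leader's facilities on that tooth together earn at most $R+1<\Gamma$. Summing proves Lemma 2. □

Call hub $s$ *regular* if $x_s\in X$ and $X$ misses its zone. At a regular hub, any open level site secures all guards for the follower. Call link $s$ *clean* if both of its hubs are regular and $z_s\notin X$.

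To each odd link assign a letter. It is $a$ if the leader's facility on the choice tooth nearest to the root is the selector of $a$. In all other cases it is a blank $*$, for which we put $\pi_*(d)=0$ and $u_*(d)=-E-Ed$. The blank satisfies (1). A word containing it is not safe, because the values of $\Delta$ at the constant levels 0, 1, 2 sum to at most $3-6E<0$.

Consider a clean link $s$ and a complete response containing $z_s$. Suppose the follower closes $z_s$ and opens $v_{s,d}$ and $v_{s+1,d'}$. We bound the loss on the teeth of this link. The gate is closer to every root of the link than the anchors are, and each level site is closer than its own anchor. So only the leader's facilities on the teeth themselves matter.

*Market tooth.* By (F3), at most the bait is lost.

*Coupling tooth $i$.* The client can be lost only to the tip. The distances from the root to the two level sites are
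$$D+8K+8+16(d-i),\qquad D+8K+8+16(d'+i+1-K).$$
The client prefers the gate to the tip. It prefers the tip to both level sites exactly when $K-d'\le i<d$. There are $(d+d'-K)^+$ such indices $i$.

*Choice tooth.* If the leader has no facility there, nothing is lost. If the leader occupies one of its clients, then all its clients are within $2AD<H$ of that facility and belong to the leader in either case. Suppose the letter is $a$. Client $(a',i)$ is closer to an outside facility at distance $\ell$ from the root than to the selector of $a$ exactly when
$$\ell<\ell_i-8+4(a-a')D .$$
For the gate $\ell=16K$, and for $v_{s,d}$ we have $\ell=\ell_d$; neither gives a tie. So the gate takes exactly the clients with $a'\le a$. The site $v_{s,d}$ takes the same clients except $(a,0),\dots,(a,d)$. The level sites of hub $s+1$ are farther from the root than all those of hub $s$.

Altogether the loss is at most
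$$\omega_s(d,d')=1+4(d+d'-K)^++\chi_s\pi_a(d), \tag{7}$$
where $a$ is the letter of link $s$.

Now take hubs $j<k$ and levels $d_j,\dots,d_k$. Put $q_s=d_s$ for odd $s$ and $q_s=K-d_s$ for even $s$. Let
$$\Phi=\sum_{s=j}^k g(v_{s,d_s})+\sum_{s=j}^{k-1}\big(\omega_s(d_s,d_{s+1})-g(z_s)\big).$$
Write $a(s)$ for the letter of an odd link $s$. By substitution, $g(v_{s,d_s})+\omega_s(d_s,d_{s+1})-g(z_s)$ equals
$$u_{a(s)}(q_s)+4d_{s+1}+4(q_{s+1}-q_s)^+\quad(s\text{ odd}),\qquad -4d_s+4(q_{s+1}-q_s)^+\quad(s\text{ even}).$$
Therefore
$$\Phi=G+\sum_{\substack{j\le s<k\\ s\text{ odd}}}u_{a(s)}(q_s)+4\sum_{s=j}^{k-1}(q_{s+1}-q_s)^+-4(1-\chi_j)d_j-(E+4)\chi_kd_k . \tag{8}$$
For $j=1$, $k=2N$, and $p_t=q_{2t-1}$, this gives
$$\Phi-2w\ge\Delta(p),\quad\text{with equality if }q_{2t}=q_{2t-1}\text{ for all }t. \tag{9}$$

**Lemma 3.** *If $L(X)>0$, then the letters of the odd links form a safe word $a_1\dots a_N$, and*
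$$L(X)\le\theta B\sum_t\gamma_{a_t}-R+2w. \tag{10}$$

*Proof.* Let $Z$ be a complete optimal response. By Lemma 2 it contains a gate. Choose a maximal interval $[j,k]$, $j<k$, such that $z_j,\dots,z_{k-1}\in Z$ and all hubs strictly between $j$ and $k$ are regular. Call an end $s\in\{j,k\}$ *exposed* if $s\in\{1,2N\}$, hub $s$ is regular, and $Z$ contains none of its level sites.

We first show that closing these gates loses no guard at an end $s$ that is not exposed. There are three cases.

- If $X$ meets the zone of $s$, each guard has a leader's facility within $D-6$, so no gate serves it.
- If $X$ misses the zone and $x_s\notin X$, then $x_s\in Z$. By (F1), a guard of the closed gate stays with the follower.
- If hub $s$ is regular, it suffices to see that $Z$ contains one of its level sites. For $s\in\{1,2N\}$ this holds by definition. Otherwise, by maximality, the next gate outward is not in $Z$. Without a level site the follower would miss the outer guard of income $2G$, which a level site captures at cost at most $G$. This would contradict optimality.

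By (1) and (8), there is a constant sequence $q_j=\dots=q_k$ with $\Phi\le G$. Form $Z'$ from $Z$ by closing $z_j,\dots,z_{k-1}$ and opening the corresponding level sites at the interior hubs and the exposed ends. These sites are available because those hubs are regular.

Compare $h(X,Z')-h(X,Z)$ with $\Phi$. An exposed end gains its end guard, of income $w$. Any other end saves a level site, which costs at least $G-(E+4)K$. On the link next to such an end, we replace (7) by the bound $1+4K+\sum_a\pi_a(K)$, valid by (F3). The net saving at this end is at least $G-\mu>w$. So if some end is not exposed, then
$$h(X,Z')-h(X,Z)\le G-(G-\mu)-w<0,$$
a contradiction. Hence $j=1$, $k=2N$, all hubs are regular, and both ends are exposed.

Given any $p$, repeat the replacement with $q_{2t-1}=q_{2t}=p_t$. By (7) and (9), $h(X,Z')-h(X,Z)\le\Delta(p)$. Since $Z'$ contains no gate, Lemma 2 shows that it is not optimal. Thus $\Delta(p)>0$. The word is safe and, in particular, has no blanks.

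It remains to count the leader's profit under $Z$, which contains all gates. The anchors cost $12GN$ and serve only the end guards. Each coupling tooth contributes at most 0. Each of the $2N-1$ market teeth contributes at most $R$. A choice tooth with letter $a$ earns $\sum_{a'>a}\pi_{a'}(K)$, and so contributes at most $\theta B\gamma_a-2R+12G$. The sum is the right-hand side of (10). Lemma 3 is proved. □

**Lemma 4.** *For every safe word $a_1\dots a_N$, some $X$ attains equality in* (10).

*Proof.* Let $X$ consist of all anchors, shops, and tips, together with the selector of $a_t$ on link $2t-1$ for each $t$. All links are clean, and all responses are complete. Under the response $Z_0$ consisting of all gates, the count at the end of the preceding proof is exact. We show that $Z_0$ is the only optimal response.

First let $Z$ be an optimal response consisting of gates and level sites only. It has at most one level site at each hub, since a farther one would serve nobody. If $z_s\notin Z$, then hubs $s$ and $s+1$ both have level sites, because of the guards of income $2G$. If all gates adjacent to a hub are open, a level site there gains at most an end guard, which is less than its cost.

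Thus $Z$ arises from $Z_0$ by choosing disjoint intervals of hubs $[j,k]$, closing the gates inside them, and opening one level site at each of their hubs. For such $X$ and $Z$, the loss (7) is exact on links with closed gates, and no client changes firm on the other links. Each interval therefore adds to $h$ the amount $\Phi$, less $w$ for each of its ends in $\{1,2N\}$.

For $[1,2N]$ this amount is positive by (9). For any other interval, the two sums in (8) total more than $-1-8K$. This is clear if the interval has no odd link. Otherwise, extend the levels of its odd links to the whole word, using constant levels with nonpositive sums before and after it. This adds at most two jumps, each costing at most $4K$, and the resulting $\Delta$ is positive. The interval therefore adds more than
$$G-w-1-8K-(E+8)K>0 .$$
Hence there are no intervals, and $Z=Z_0$.

Finally, a follower's facility at a coupling client or a market earns at most its cost. Deleting all such facilities from an optimal response leaves an optimal response, which must be $Z_0$. But adding any of them to $Z_0$ strictly increases $h$. Lemma 4 is proved. □

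Opening a single tip costs nothing, so $V(N)\ge0$. We also have $2w\le R\le B$ and $(N-1)B\le b(T_N)\le NB$. Lemmas 3 and 4 now give the following.

**Theorem 1.** *For every table and every rational $\theta\in(0,1)$, the comb chain constructed above satisfies*
$$V(N)=\max\{0,\ \theta B\,W(N)-R+2w\}.$$
*In particular, $V(N)=0$ whenever $W(N)=0$, and $|\rho(N)-\theta W(N)/N|\le1/(N-1)$ for $N\ge2$.*

## 4. UPPER BOUNDS FOR THE LIMITING SHARE

Apply Theorem 1 to the table of a machine. Its entries are bounded uniformly in $\alpha\in(0,1/2)$, so $E$, $\mu$, and $R$ can be chosen independently of $\alpha$. All incomes and costs are then affine functions of $\alpha$ with rational coefficients, computable from the machine and $\theta$. Multiplying all of them by a positive number does not change $\rho(N)$. For $\alpha=\sqrt2-1$, clearing denominators therefore gives an effective comb chain.

Consider two types of chains:

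- **(A)** $V(N)=0$ for every $N$;
- **(B)** $\rho(N)\to\theta$ as $N\to\infty$.

The set of two-counter programs that do not halt from zero counters is not recursively enumerable [13]. Given such a program, take a machine that simulates it while printing zeros. If the program halts, the machine then prints ones forever without changing its counters. By (5) and Theorem 1, the resulting chain has type (A) if the program does not halt, and type (B) if it does.

Suppose also that an algorithm prints valid upper bounds for $\limsup\rho(N)$. If we stop it as soon as it prints a number below $\theta$, it stops on no chain of type (B). We obtain the following.

**Theorem 2.** *Let $\theta\in(0,1)$ be rational. No algorithm stops on all effective comb chains of type* (A) *and on none of type* (B). *Consequently, let an algorithm print, for each effective comb chain, a finite or infinite sequence of rational upper bounds for $\limsup\rho(N)$. Then there is such a chain with $V(N)=0$ for all $N$ on which every printed bound is at least $\theta$.*

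Next we determine which limits occur. A real number is *limit computable* if it is the limit of a computable sequence of rationals; no rate of convergence is required. For an effective chain each $\rho(N)$ is computable, uniformly in $N$. So the limit of $\rho(N)$, if it exists, is limit computable.

Conversely, let $x\in[0,1]$ be limit computable. For $x=1$, take any effective comb chain with $f\equiv0$. Otherwise choose a rational $\theta\in(x,1)$ and computable integers $0\le p_n\le n$ with $p_n/n\to x/\theta$.

We use a machine with two parts. The first computes the pairs $(p_n,n-p_n)$ in succession, which counter machines can do [13]. It writes each pair into two spare counters. When a pair is ready, it becomes the *current* pair; initially the current pair is $(0,0)$. The second part performs *cycles*. A cycle moves the current pair, unit by unit, into two empty counters that then take over its role. In doing so it prints $p_n$ ones and $n-p_n+O(1)$ zeros.

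Round $k$ consists of one step of the first part, printing a zero, followed by $k$ cycles. In round $k$ all counters and cycle lengths are $O(k)$, while at least $k(k-1)/2$ steps have passed. The index $n$ of the current pair tends to infinity. Hence
$$C(N)=O(\sqrt N),\qquad S(N)/N\to x/\theta .$$
By (5) and Theorem 1, $\rho(N)\to x$.

The limit can also fail to exist. Let round $k$ consist of $k$ cycles of length $k+O(1)$, all printing the same bit. Change this bit at the rounds $k_1=1$ and $k_{i+1}=k_i+k_i^2$. Nested counters bounded by $k_i$ detect these rounds. Then $C(N)=o(N)$, and each stretch with a constant bit takes up a fraction tending to 1 of all steps so far. Thus $S(N)/N$ has lower limit 0 and upper limit 1. We have proved the following.

**Theorem 3.** *A number $x\in[0,1]$ equals $\lim\rho(N)$ for some effective comb chain if and only if $x$ is limit computable. Moreover, for every rational $\theta\in(0,1)$ there is an effective comb chain with $\liminf\rho(N)=0$ and $\limsup\rho(N)=\theta$.*

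For integer data we use (6). Fix a Turing machine that decides a PSPACE-complete language in polynomial space. On a given input, it can be simulated with a fixed number of counters by storing the two halves of its tape as numbers [13]. The simulating machine has polynomially many states. Its counters are bounded by a number $C$ with polynomially many digits. Let it print zeros unless and until the input is accepted, and ones afterwards.

Take $\alpha=1/(2C+2)$ and clear denominators. Since the number of counters is fixed, the table and the chain are constructed in polynomial time. The chain has type (B) if the input is accepted and type (A) otherwise.

Alternatively, take the machines used for Theorem 2 and put $\alpha=1/(2N+2)$ in $T_N$. Then (6) applies because $C(N)\le N$. Multiply all incomes and costs by $2N+2$ and by the denominator of $\theta$. This yields the following.

**Theorem 4.** *Let $\theta\in(0,1)$ be rational. For comb chains with integer data given in binary, it is PSPACE-hard to distinguish type* (A) *from type* (B). *The distinction is undecidable if the incomes and costs in the two blocks of $T_N$ may be affine functions of $N$ with integer coefficients.*

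## 5. CASES IN WHICH THE BOUNDS CONVERGE

Consider any effective chain, and let $k_t$ be the left marked vertex of $P_t$. If $k_t\in X$, no client travels through $k_t$, and the follower's problem splits there. Each objective $\Lambda(X)$ considered below is then a sum of independent contributions of the pieces. We count $k_t$ with the piece on its right.

Suppose that, for a known constant $c$,
$$\Lambda(X\cup\{k_t\})\ge\Lambda(X)-c\quad\text{for all }N,\ X,\ t. \tag{11}$$
Let $M(n)$ be the greatest contribution of the piece between $k_t$ and $k_{t+n}$ when both are occupied. It can be found by enumeration, and
$$M(n)+M(n')\le M(n+n')\le M(n)+M(n')+c .$$
The maximum of $\Lambda$ on $T_N$ is $M(N-1)+O(1)$. Fekete's subadditivity lemma now shows that the following limit exists and satisfies
$$\frac{M(n)}{nB}\le\lim_{N\to\infty}\frac{\max\Lambda}{b(T_N)}\le\frac{M(n)+c}{nB}\qquad(n\ge1). \tag{12}$$

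In the income version, a response feasible against $X\cup\{k_t\}$ is also feasible against $X$ and captures at least as much there. So (11) holds with $c=\max f_j$.

Now consider the profit version on a path. Adding a leader's facility affects only the component of $T_N-X$ that contains it. Under an optimal response, a leader's facility adjacent to this component earns at most $\max g_j$ from it, since otherwise the follower would gain by opening the neighboring vertex. So (11) holds with $c=\max f_j+2\max g_j$.

Finally, consider the profit version on an arbitrary effective chain, with the follower's costs multiplied by $\lambda>0$. Denote the objective and the share by $L_\lambda$ and $\rho_\lambda$, and put
$$h_\lambda(X)=\min_Z\big(\lambda g(Z)+r(X,Z)\big).$$
Following the usual value-function approach to two-level problems [7], define for $\lambda<\lambda'$
$$\Lambda(X)=\frac{\lambda'h_\lambda(X)-\lambda h_{\lambda'}(X)}{\lambda'-\lambda}-f(X).$$
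Substituting a response optimal for one multiplier into the problem for the other gives
$$L_\lambda(X)\le\Lambda(X)\le L_{\lambda'}(X).$$

When the leader adds $k_t$, the follower can give up $k_t$ and open all its neighbors outside $X$. It then loses no client except possibly $k_t$ itself. Hence $h_\lambda$ increases by an amount between 0 and $b_{k_t}+\lambda g(Y)$, where $Y$ is the set of neighbors of $k_t$. Thus $\Lambda$ satisfies (11). Its limit $\psi(\lambda,\lambda')$ in (12) is computable for rational multipliers, and
$$\limsup\rho_\lambda(N)\le\psi(\lambda,\lambda')\le\liminf\rho_{\lambda'}(N).$$
The function $\lambda\mapsto\limsup\rho_\lambda(N)$ is therefore nondecreasing and has at most countably many discontinuities. Applying the last inequalities on both sides of a point of continuity completes the proof of the following.

**Theorem 5.** *Consider an effective chain.*

(a) *In the income version, and in the profit version when every $T_N$ is a path, the limiting share exists. It is enclosed by the computable bounds* (12), *which differ by $O(1/n)$.*

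(b) *In the profit version, $\lim\rho_\lambda(N)$ exists for all but countably many $\lambda>0$. Outside a countable set of $\lambda$, the computable numbers $\psi(\lambda_1,\lambda_2)$ converge to it from above as rationals $\lambda_1<\lambda_2$ decrease to $\lambda$, and from below as they increase to $\lambda$.*

Thus the two models of [2], which are solved by the same method on paths, differ fundamentally on periodic trees. Theorem 5 also shows that an uncomputable limit can occur only where the leader's limiting share jumps as a function of the follower's cost level. We do not know whether the limiting share can always be approximated for fixed integer blocks, or when each firm has the same cost at all sites.
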